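# Function Approximation with Spiked Random Networks of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract**— Gelenbe, Mao and Li proved that the spiked random neural network (GNN) approximates every continuous function on $[0,1]^s$. Their networks grow as the error decreases, and they left the question of minimal representations open. We show that no growth is needed if the network is recurrent and starts from prescribed potentials, outside the product-form regime. The output is their bipolar formula, applied to the limiting excitation probabilities of two nonfiring neurons. When the inputs are Poisson rates, one architecture of $3s+12$ neurons approximates every continuous function to any accuracy. When the inputs are sufficiently small displacements of $s$ spikes from generic reference times on one line, 15 neurons suffice in every dimension. In both cases the weights can be chosen once for a given compact family of functions and a given accuracy. The initial potential of a single neuron then selects the function. In contrast, no fixed size suffices in the product-form regime, and affine rate inputs require at least $s/2$ neurons. The potentials and the precision of the weights are unbounded, so these results concern representation by exact probabilities and make no claim of efficiency.

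**Index Terms**— Function approximation, fixed-size networks, random neural networks, spiked neural networks, temporal coding.

## I. INTRODUCTION

A universal approximation theorem says that a family of networks can reproduce any continuous input–output mapping. It usually obtains accuracy by adding neurons. For a spiked network there is reason to ask whether this is necessary. Each neuron has an internal state that evolves in time, and a description by firing rates discards most of that behavior. A small spiked network might represent far more than its rate equations suggest.

This paper settles the question for Gelenbe's random neural network, or GNN [1], [2]. Its neurons have integer potentials, fire at exponentially distributed intervals, and exchange excitatory and inhibitory spikes. Gelenbe, Mao and Li [3] proved that its bipolar and clamped versions are universal approximators. They used the product-form stationary distribution and built one subnetwork for each term of an approximating polynomial. They explicitly set aside the problem of minimal representations. They later bounded the number of layers by $s+2$ [4], and further constructions are surveyed in [5]. In these results the number of neurons depends on the accuracy. A standard argument, given in Section III-B, shows that it must do so as long as the output comes from the product form.

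Fixed-size approximators are known for deterministic networks with suitably chosen activation functions. Maiorov and Pinkus [6] obtained one from Kolmogorov's superposition theorem. Yarotsky [7] and Zhang, Shen and Yang [8] used elementary activations with a periodic component. Cheng, Wang and Wang [9] recently showed that the exact minimum for feedforward networks is $s+1$ hidden neurons when $s\ge2$. They attain it with an activation that extracts digits from a stored integer. On the other hand, piecewise Pfaffian activations, which include the usual ones, cannot give a fixed-size approximator [7]. Fixed networks of noise-free spiking neurons can simulate Turing machines [10], but they rely on exact control of firing times. A GNN has no activation function to design, and all of its firing times are random.

We prove that the GNN is nevertheless universal at a fixed size. We keep the neuron dynamics and the bipolar output formula of [3]. We depart from [3] in using recurrent networks that retain a memory of their initial potentials, with two output neurons that only accumulate spikes. For such networks we obtain two results.

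- With inputs presented as Poisson rates, $3s+12$ neurons suffice for every continuous function and every accuracy (Theorem 1). The order in $s$ is optimal (Theorem 3).
- With inputs presented as small displacements of $s$ spike times on one line, 15 neurons suffice for every $s$ (Theorem 2). Almost any reference times will do, but the scale of the displacements depends on the target family and the accuracy.

We know of no earlier fixed-size theorem for the GNN. The second result does not conflict with the lower bound of [9], because its inputs arrive serially. As in [6]–[9], the information about the function resides in very large or very precise parameters. Here the output probabilities are also extremely close to one, so estimating the output by simulation would be impractical.

The scheme of forming an address and reading a table through an irrational winding of a torus is taken from [7], [8]. Storage in a single integer is also used in [9]. Our task is to find such a winding in a Markov chain whose modes decay. Two neurons that exchange spikes have many rationally independent decay rates. We show that nine more neurons can evaluate a distribution function at an *imaginary* time, which turns decay rates into frequencies. This step is a complex version of the Post–Widder inversion formula [11]. Kronecker's theorem has been applied to the eigenvalues of a path before, in the study of quantum state transfer [12].

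Section II describes the model and the two input codes. Section III gives the constructions and the lower bounds, and Section IV concludes.

## II. THE GNN AND ITS INPUT CODES

A GNN has $n$ neurons, and neuron $i$ has a potential $k_i(t)\in\{0,1,2,\dots\}$. While its potential is positive, it fires at rate $r(i)\ge0$ and loses one unit at each firing. The spike goes to neuron $j$ as an excitatory spike with probability $p^+(i,j)$, or as an inhibitory spike with probability $p^-(i,j)$. Otherwise it leaves the network. An excitatory spike adds one unit to its target. An inhibitory spike removes one unit if the target's potential is positive and otherwise has no effect. We use the weights $w^\pm(i,j)=r(i)p^\pm(i,j)$, which satisfy

$$\sum_j\,[w^+(i,j)+w^-(i,j)]\le r(i). \tag{1}$$

Excitatory and inhibitory spikes may also reach neuron $i$ from outside, in independent Poisson streams of rates $\Lambda(i)$ and $\lambda(i)$. In our constructions, every weight, exogenous rate and initial potential that is not mentioned is zero.

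Write

$$q_i=\lim_{t\to\infty}\Pr[k_i(t)>0]. \tag{2}$$

In the *product-form regime* [1], [2], the limiting distribution is $\prod_i(1-q_i)q_i^{k_i}$, where $q$ is the unique solution in $[0,1)^n$ of

$$q_i\Big[r(i)+\lambda(i)+\sum_j q_jw^-(j,i)\Big]=\Lambda(i)+\sum_j q_jw^+(j,i). \tag{3}$$

As in the bipolar network of [3], we choose two output neurons $O_+$ and $O_-$, with probabilities $q_+$ and $q_-$, and take as output

$$y=\frac{q_+}{1-q_+}-\frac{q_-}{1-q_-}. \tag{4}$$

Our constructions use (2) and (4), but not (3). Their output neurons have firing rate zero and receive no inhibition, so the limits $q_\pm$ exist by monotonicity. Outside the product-form regime, the terms of (4) are odds and need not equal average potentials. Remark 1 treats average potentials.

An input $x\in[0,1]^s$ will be presented in one of two ways.

- *Rate code.* Input neuron $I_j$ receives inhibitory spikes at rate $\lambda(I_j)=x_j$.
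- *Time code.* One neuron receives exactly $s$ inhibitory spikes, at the times
$$t_j=\tau_j+hx_j,\qquad j=1,\dots,s. \tag{5}$$
Here $0<\tau_1<\dots<\tau_s$ are reference times, and $h>0$ is small enough to preserve their order.

We write $\mathrm i$ for the imaginary unit. We use Kronecker's theorem [13, Ch. XXIII] in the following form. If $1,\nu_1,\dots,\nu_d$ are linearly independent over $\mathbb Q$, then the points $(m\nu_1,\dots,m\nu_d)$, $m=1,2,\dots$, are dense modulo $\mathbb Z^d$.

## III. FIXED-SIZE GNN MODELS FOR FUNCTION APPROXIMATION

The network has three parts.

- An *encoder* converts $x$ into a random vector of integers.
- A *table* of three neurons emits at most one spike, at a random time whose law depends on that vector.
- A *reader* of nine neurons evaluates the distribution function of this time at an imaginary argument.

We first establish four lemmas. Call two neurons $A,B$ a *pair* if $w^+(A,B)=w^+(B,A)=1$, and call $k_A+k_B$ its *content*. An isolated pair has $r(A)=r(B)=1$ and conserves its content.

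**Lemma 1:** In an isolated pair of content $N-1$, the potential $k_B$ is an irreducible Markov chain on $\{0,\dots,N-1\}$ with a symmetric generator $Q_N$. Its stationary law is uniform. The eigenvalues of $-Q_N$ are

$$2-\nu_l,\qquad \nu_l=2\cos(\pi l/N),\quad 0\le l<N,$$

and the probability $\phi_N(t)=\Pr[k_B(t)=0\mid k_B(0)=0]$ is

$$\phi_N(t)=\frac1N+\sum_{l=1}^{N-1}\frac{2+\nu_l}{2N}\,e^{-(2-\nu_l)t}. \tag{6}$$

*Proof:* The chain moves to each neighboring state at rate one. Substitution shows that $k\mapsto\cos(\pi l(k+\frac12)/N)$ is an eigenvector of $-Q_N$ with eigenvalue $2-\nu_l$. Its squared norm is $N$ for $l=0$ and $N/2$ otherwise. Its squared value at $k=0$ is $(2+\nu_l)/4$. The spectral expansion gives (6). ∎

We next construct the reader. For a finite set $\Sigma\subset[0,\infty)$, let $\mathcal H_\Sigma$ be the set of functions

$$H(t)=\sum_{\mu\in\Sigma}c_\mu e^{-\mu t},\qquad c_\mu\in\mathbb R, \tag{7}$$

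that equal $\Pr[U\le t]$ for $t\ge0$, for some random time $U\in(0,\infty]$. Formula (7) defines $H$ for complex $t$ too. Since $0\le H\le1$ on $[0,\infty)$ and the exponentials are linearly independent, the coefficients $c_\mu$ are bounded uniformly over $\mathcal H_\Sigma$.

**Lemma 2:** Let $\Sigma$, $g>0$, an integer $m_0\ge1$ and $\varepsilon>0$ be given. There are an integer $b\ge1$ and a GNN of nine neurons, among them $Z$, $O_+$ and $O_-$, with the following property. Let $Z$ start at potential $4bm$, where $m\in\{1,\dots,m_0\}$. Let the only signal from outside be one inhibitory spike that reaches $Z$ at an independent time $U$, where $U=\infty$ means that it never arrives. If $U$ has distribution function $H\in\mathcal H_\Sigma$, then

$$|y-g\operatorname{Im}H(2\pi\mathrm i m)|<\varepsilon. \tag{8}$$

Moreover, $1-q_\pm$ has a positive lower bound that holds for every law of $U$.

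*Proof:* The construction has parameters $b,L\in\mathbb N$, $a,T>0$ and $\xi\in(0,1)$. Put

$$M=4bm,\qquad \beta=2b/\pi,\qquad \rho=\beta+a,\qquad r=\beta+2a,$$

$$g'=g\rho e^{\rho T}/a,\qquad \eta=g'\xi^{L+1}.$$

We require $\beta T\in2\pi\mathbb Z$, and we take $\xi$ small enough that $\eta\le\xi$. The neurons are as follows.

- $Z$ starts at potential $M$ and has firing rate $r$, with $w^+(Z,C_0)=\eta r$.
- $C_0,\dots,C_3$ have firing rate $\rho$ and form a ring, with $w^+(C_j,C_{j+1})=\beta$ and indices taken modulo 4.
- The ring inhibits two neurons $D_\pm$, with $w^-(C_0,D_-)=w^-(C_2,D_+)=a\beta/\rho$ and $w^-(C_3,D_-)=w^-(C_1,D_+)=a$.
- $D_+$ and $D_-$ start at potential $L$ and have firing rate $L/T$, with $w^+(D_\pm,O_\pm)=(1-\xi)L/T$.
- $O_+$ and $O_-$ have firing rate zero.

Condition (1) holds, and only the initial potential of $Z$ depends on $m$. We take the successive limits

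$$\xi\to0,\qquad L\to\infty,\qquad T\to\infty,\qquad a\to0,\qquad b\to\infty.$$

Each will be uniform in $H\in\mathcal H_\Sigma$ and $m\le m_0$. Choosing the parameters in the reverse order then gives (8).

*Step 1: the limit $\xi\to0$.* Let $J_\pm$ count the inhibitory spikes that reach $D_\pm$ while its potential is positive. Then $D_\pm$ fires $L-J_\pm$ times, and each spike misses $O_\pm$ independently with probability $\xi$. Hence

$$1-q_\pm=\xi^L\,\mathbb E\,\xi^{-J_\pm}\ge\xi^L. \tag{9}$$

This proves the last assertion of the lemma.

Let $e_Z(t)=\Pr[k_Z(t)>0]$. Consider a single unit placed in $C_0$ at time zero, with the ring otherwise empty. Let $\chi_\pm(v)\,dv$ be the probability that it leaves for $D_\pm$ during $dv$. Let $T_L$ be a sum of $L$ independent exponential times of rate $L/T$. This is the time $D_\pm$ takes to empty without inhibition. Define

$$\psi_\pm=\int_0^\infty\!\!\int_0^\infty r\,e_Z(t)\,\chi_\pm(v)\Pr[T_L>t+v]\,dv\,dt. \tag{10}$$

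Let $Y$ count the spikes sent from $Z$ into the ring. Neuron $Z$ fires at most $M$ times, with mean firing intensity $re_Z(t)$. Each spike enters the ring independently with probability $\eta$. Therefore

$$\Pr[Y=j]\le\binom Mj\eta^j,\qquad \Pr[Y=1,\ J_\pm=1]=\eta\psi_\pm+O(\eta^2).$$

Since $J_\pm\le Y$ and $\eta\le\xi$, it follows that

$$\mathbb E\,\xi^{-J_\pm}=1+(\xi^{-1}-1)\eta\psi_\pm+O(\eta^2\xi^{-2}),$$

with constants depending only on $M$. Now $y=(1-q_+)^{-1}-(1-q_-)^{-1}$, so (9) gives

$$y=g'(1-\xi)(\psi_--\psi_+)+O(g'^2\xi^L)\longrightarrow g'(\psi_--\psi_+).$$

*Step 2: the limit $L\to\infty$.* Let $p_j(v)$ be the probability that the single unit is in $C_j$ at time $v$. Then $p_j'=\beta p_{j-1}-\rho p_j$, so $\sum_j\mathrm i^{\,j}p_j(v)=e^{(\mathrm i\beta-\rho)v}$. In particular, $p_1-p_3=e^{-\rho v}\sin\beta v$. Our choice of inhibitory weights gives

$$\chi_--\chi_+=\frac{a\beta}{\rho}(p_0-p_2)-a(p_1-p_3)=\frac a\rho\,(p_1-p_3)'.$$

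As $L\to\infty$, $T_L$ tends to $T$ in probability. The functions $\chi_\pm$ are integrable, and $e_Z$ is bounded by its value without inhibition, which is integrable. Dominated convergence in (10) yields

$$g'(\psi_--\psi_+)\longrightarrow \frac{g'a}{\rho}\int_0^T r\,e_Z(t)\,e^{-\rho(T-t)}\sin\beta(T-t)\,dt.$$

Because $\beta T\in2\pi\mathbb Z$, the right side equals

$$g\operatorname{Im}\int_0^T r\,e_Z(t)\,e^{(\rho-\mathrm i\beta)t}\,dt. \tag{11}$$

*Step 3: the limit $T\to\infty$.* Neuron $Z$ receives no excitation. Thus $k_Z(t)=(M-\mathcal N(t)-\mathbf 1_{\{U\le t\}})_+$, where $\mathcal N$ is a Poisson process of rate $r$ independent of $U$. Consequently

$$e_Z(t)=e^{-rt}\left[\sum_{j=0}^{M-1}\frac{(rt)^j}{j!}-\frac{(rt)^{M-1}}{(M-1)!}\,H(t)\right].$$

The integrand in (11) is bounded by a fixed polynomial times $e^{-at}$. With $z=a+\mathrm i\beta$, the integral therefore tends to

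$$\sum_{j=1}^{M}\Big(\frac rz\Big)^j-\sum_{\mu\in\Sigma}c_\mu\Big(\frac r{z+\mu}\Big)^M. \tag{12}$$

*Step 4: the limits $a\to0$ and $b\to\infty$.* As $a\to0$, $r/z$ tends to $-\mathrm i$. Since $4$ divides $M$, the first sum in (12) tends to zero, and (12) tends to

$$-\sum_\mu c_\mu(1-\mathrm i\mu/\beta)^{-M}.$$

Finally let $b\to\infty$. Since $M/\beta=2\pi m$, this expression tends to

$$-\sum_\mu c_\mu e^{2\pi\mathrm im\mu}=-\overline{H(2\pi\mathrm im)},$$

whose imaginary part is $\operatorname{Im}H(2\pi\mathrm im)$. ∎

The table supplies the spike that the reader receives. It has parameters $N\ge2$ and $\delta\in(0,1)$, and consists of the following neurons.

- A pair $A_0,B_0$ starts with $N-1$ units in $A_0$. We set $r(A_0)=1$, $r(B_0)=1+\delta$ and $w^-(B_0,P)=\delta$.
- A neuron $P$ starts at potential one. We set $r(P)=w^-(P,Z)=c$, where $c=1-\delta(1-1/N)$.

Let $S(u)$ be the probability that $B_0$ sends no spike to $P$ during $[0,u]$. Let $\mathbf e$ be the coordinate vector of state zero, let $\Pi=\mathbf e\mathbf e^{\mathsf T}$, and let $\mathbf 1$ be the all-ones vector. Killing the chain of Lemma 1 at rate $\delta$ whenever $k_{B_0}>0$ gives

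$$S(u)=\mathbf e^{\mathsf T}\exp\big(u[Q_N-\delta(\mathrm{Id}-\Pi)]\big)\mathbf 1. \tag{13}$$

Suppose that $P$ is also inhibited by an independent Poisson stream of rate $\gamma$. It fires only if no inhibitory spike reaches it first, so its firing time has distribution function

$$H_\gamma(t)=c\int_0^t e^{-(c+\gamma)u}S(u)\,du. \tag{14}$$

The matrix in (13) is symmetric and negative semidefinite. Hence $H_\gamma$ has the form (7). The next lemma shows that $\gamma$ can serve as an address and $m$ as the contents of a memory.

**Lemma 3:** Let $\mathcal A$ be a finite set of nonnegative integers, let $\mathcal T$ be a finite set of functions $F:\mathcal A\to\mathbb R$, and let $\varepsilon>0$. There are $N$, $\delta$, $g>0$ and positive integers $m_F$ such that

$$|g\operatorname{Im}H_\gamma(2\pi\mathrm i\,m_F)-F(\gamma)|<\varepsilon\qquad(\gamma\in\mathcal A,\ F\in\mathcal T).$$

*Proof:* Take $N\ge4|\mathcal A|+6$ to be a power of two. By the choice of $c$,

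$$e^{-cu}S(u)=e^{-u}\,\mathbf e^{\mathsf T}\exp\big(u[Q_N+\delta(\Pi-\mathrm{Id}/N)]\big)\mathbf 1.$$

Differentiate the matrix exponential at $\delta=0$ and use $Q_N\mathbf 1=0$. Uniformly for $u$ in compact subsets of $\mathbb C$, we obtain

$$e^{-cu}S(u)=e^{-u}\Big[1+\delta\int_0^u\big(\phi_N(v)-1/N\big)\,dv\Big]+O(\delta^2).$$

By (6), the inner integral equals

$$\frac1{2N}\sum_{l=1}^{N-1}\frac{2+\nu_l}{2-\nu_l}\,\big(1-e^{-(2-\nu_l)u}\big).$$

Insert this in (14) and integrate from $0$ to $2\pi\mathrm im$. Every constant multiple of $e^{-(1+\gamma)u}$ integrates to zero, because $1+\gamma$ is a positive integer. For fixed $m$, what remains is

$$H_\gamma(2\pi\mathrm im)=\frac{\delta}{2N}\sum_{l=1}^{N-1}\frac{2+\nu_l}{2-\nu_l}\cdot\frac{e^{2\pi\mathrm im\nu_l}-1}{\gamma+3-\nu_l}+O(\delta^2).$$

Since $\nu_{N-l}=-\nu_l$ and $\nu_{N/2}=0$, taking imaginary parts gives

$$\operatorname{Im}H_\gamma(2\pi\mathrm im)=\frac{\delta}{2N}\sum_{l=1}^{N/2-1}\Phi_\gamma(\nu_l)\sin(2\pi m\nu_l)+O(\delta^2), \tag{15}$$

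where

$$\Phi_\gamma(\nu)=\frac{2+\nu}{(2-\nu)(\gamma+3-\nu)}-\frac{2-\nu}{(2+\nu)(\gamma+3+\nu)}.$$

The rational functions $\Phi_\gamma$, $\gamma\in\mathcal A$, are linearly independent, because only $\Phi_\gamma$ has a pole at $\gamma+3$. They vanish at infinity and have a common denominator of degree $2|\mathcal A|+2$. A nonzero linear combination therefore has at most $2|\mathcal A|+1$ zeros, and cannot vanish at all of $\nu_1,\dots,\nu_{N/2-1}$. Thus the matrix $(\Phi_\gamma(\nu_l))$ has rank $|\mathcal A|$. For a sufficiently large $\Omega$, each $F\in\mathcal T$ can be written as

$$F(\gamma)=\Omega\sum_{l=1}^{N/2-1}\Phi_\gamma(\nu_l)\,v_{F,l},\qquad |v_{F,l}|\le1.$$

The number $\zeta=e^{\mathrm i\pi/N}$ has minimal polynomial $X^N+1$. Its powers $\zeta^l$ with $|l|<N/2$ are therefore linearly independent over $\mathbb Q$. Since $\nu_l=\zeta^l+\zeta^{-l}$, so are $1,\nu_1,\dots,\nu_{N/2-1}$. By Kronecker's theorem, we can choose $m_F$ so that replacing each $v_{F,l}$ by $\sin(2\pi m_F\nu_l)$ changes every $F(\gamma)$ by less than $\varepsilon/2$.

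With these finitely many integers fixed, put $g=2N\Omega/\delta$ and take $\delta$ small in (15). ∎

We now connect the table to an encoder. An *encoder with $\sigma$ pairs* consists of $3\sigma$ neurons $I_j,A_j,B_j$, $1\le j\le\sigma$. Neuron $I_j$ starts at potential $K\ge1$, has a positive firing rate, and excites only $A_j$. The neurons $A_j,B_j$ form a pair, initially empty. The input is either the rate code applied to the $I_j$, or the time code applied to $B_1$.

When the encoder runs alone, the contents of its pairs eventually stop changing. Let $\kappa\in\{0,\dots,K\}^\sigma$ be the vector of final contents, and write $\mathbb E_x$ for expectation in this isolated encoder.

**Lemma 4:** Fix an encoder, a finite set $\mathcal T$ of functions $F:\{0,\dots,K\}^\sigma\to\mathbb R$, and $\varepsilon>0$. The table and the reader can be attached to the encoder so that, for each $F\in\mathcal T$, some initial potential of $Z$ gives

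$$\sup_x|y(x)-\mathbb E_xF(\kappa)|<\varepsilon.$$

The network has $3\sigma+12$ neurons, and no other parameter depends on $F$.

*Proof:* Put $V=(K+1)!$ and define the address

$$\Gamma(\kappa)=\sum_{j=1}^\sigma V^j\frac{\kappa_j}{\kappa_j+1}.$$

This is the integer whose digits in base $V$ are $V\kappa_j/(\kappa_j+1)$. Hence $\Gamma$ is injective, and we may regard each $F$ as a function of the address. Lemma 3, with tolerance $\varepsilon/3$, provides a table, a number $g$ and integers $m_F$.

The mixtures $H^x=\mathbb E_xH_{\Gamma(\kappa)}$ all belong to a single set $\mathcal H_\Sigma$, and

$$|g\operatorname{Im}H^x(2\pi\mathrm i\,m_F)-\mathbb E_xF(\kappa)|<\varepsilon/3.$$

Choose the reader by Lemma 2, with tolerance $\varepsilon/3$ and $m_0=\max_F m_F$. If the spike from $P$ had distribution function $H^x$, the initial potential $4bm_F$ would give an error of at most $2\varepsilon/3$. It remains to produce this law approximately.

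Multiply all rates and weights of the table and the reader by a small number $\theta>0$. Connect the encoder by setting

$$w^-(B_j,P)=\theta V^j,\qquad r(B_j)=1+\theta V^j.$$

In the slow time $u=\theta t$, the probability that the encoder has sent no spike to $P$ is

$$S^\theta_x(u)=\mathbb E_x\exp\Big(-\theta\int_0^{u/\theta}\sum_jV^j\,\mathbf 1_{\{k_{B_j}(t)>0\}}\,dt\Big).$$

This formula holds because the encoder evolves as if isolated until the first such spike.

In the isolated encoder, the contents are constant once every $I_j$ is empty and, for the time code, the last input spike has arrived. The tail of this time tends to zero uniformly in $x$. Thereafter, by Lemma 1 and the ergodic theorem, $B_j$ is excited for a limiting fraction $\kappa_j/(\kappa_j+1)$ of the time. Only finitely many states can begin this last stage, and its dynamics do not depend on $x$. Therefore, for each $u$,

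$$\sup_x\big|S_x^\theta(u)-\mathbb E_xe^{-u\Gamma(\kappa)}\big|\longrightarrow0\qquad(\theta\to0).$$

The firing time of $P$, measured in slow time, has density $ce^{-cu}S(u)S_x^\theta(u)$ and has its remaining mass at infinity. By dominated convergence and (14), its law tends in total variation to the law with distribution function $H^x$, uniformly in $x$.

The reader depends on the rest of the network only through this time. Thus $q_\pm$ converge uniformly. Since $1-q_\pm$ is bounded below, $y$ does too. A sufficiently small $\theta$ completes the proof. ∎

We can now state the first approximation theorem.

**Theorem 1:** For every $s$ there is a recurrent GNN architecture with $3s+12$ neurons and $4s+15$ connections that has the following property under the rate code. Let $\mathcal F\subset C([0,1]^s)$ be compact in the uniform norm, and let $\varepsilon>0$. One can fix all weights, all firing rates, and all initial potentials except that of one neuron $Z$, so that for every $f\in\mathcal F$ some initial potential of $Z$ gives

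$$\sup_{x\in[0,1]^s}|y(x)-f(x)|<\varepsilon,$$

where $y$ is defined by (2) and (4). In particular, the outputs of this one architecture are dense in $C([0,1]^s)$.

*Proof:* By compactness, after halving $\varepsilon$ we may assume that $\mathcal F$ is finite. Use an encoder with $\sigma=s$ and

$$r(I_j)=w^+(I_j,A_j)=1,\qquad \lambda(I_j)=x_j.$$

Each unit of $I_j$ is fired into $A_j$ with probability $u_j=1/(1+x_j)$ and is otherwise destroyed. The $\kappa_j$ are therefore independent binomial variables with parameters $K$ and $u_j$.

Write $f(x)=\tilde f(u)$, and extend $\tilde f$ continuously from $[\frac12,1]^s$ to $[0,1]^s$. If $F(\kappa)=\tilde f(\kappa/K)$, then $\mathbb E_xF(\kappa)$ is the multivariate Bernstein polynomial of $\tilde f$, evaluated at $u$. For large $K$ it is uniformly within $\varepsilon/2$ of $f$, for every $f\in\mathcal F$. Apply Lemma 4 with tolerance $\varepsilon/2$.

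Each input contributes four connections, and the table and the reader contribute fifteen. ∎

*Remark 1:* The difference between $q_\pm$ and $\Pr[k_{O_\pm}(t)>0]$ is at most $\Pr[T_L>\theta t]$, whatever the input. The output may therefore be read at any sufficiently late finite time.

One may also replace (4) by a constant multiple of the difference between the limiting average potentials of $O_+$ and $O_-$. To do this, set $\xi=0$ in Lemma 2 and treat $\eta$ as a free parameter. That difference is then

$$\mathbb EJ_--\mathbb EJ_+=\eta(\psi_--\psi_+)+O(\eta^2).$$

Multiplying by $g'/\eta$ and letting $\eta\to0$ replaces Step 1. The final potentials are bounded by $L$, so the total variation argument in Lemma 4 still applies. Both observations also apply to Theorem 2 below.

### A. Function Approximation for Spike-Time Inputs

Theorem 1 uses one pair for each variable. With the time code, a single pair can encode any number of variables.

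Consider an isolated pair with $k_B(0)=0$, in which $k_A(0)$ is a Poisson variable of mean one. Inhibitory spikes reach $B$ at times $0<t_1<\dots<t_s$. Put $t_0=0$ and $\Delta_j=t_j-t_{j-1}$, and let $G_k(\Delta)$ be the probability that the final content is $k$.

Only the initial contents $k,\dots,k+s$ contribute to $G_k$. By Lemma 1, $G_k$ therefore belongs to the ring $\mathcal R$ of finite real linear combinations of functions $e^{-\mu\cdot\Delta}$, where the coordinates of $\mu$ are real numbers lying in cyclotomic fields. This ring consists of analytic functions on $\mathbb R^s$ and is an integral domain.

**Lemma 5:** For almost every $\Delta\in(0,\infty)^s$, the matrix

$$\big(\partial^\alpha G_k(\Delta)\big)_{|\alpha|\le d,\ k\ge0}$$

has linearly independent rows for every $d$.

*Proof:* A nonzero analytic function vanishes only on a null set. It is therefore enough to show, for each $d$, that some maximal minor is not identically zero.

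Suppose otherwise. The rows are then dependent over the fraction field of $\mathcal R$. Clearing denominators gives $c_\alpha\in\mathcal R$, not all zero, with

$$\sum_{|\alpha|\le d}c_\alpha\,\partial^\alpha G_k=0\qquad\text{for every }k. \tag{16}$$

Write $\zeta_j=e^{2\pi\mathrm i/j}$. The finitely many exponents occurring in the $c_\alpha$ have their coordinates in one field $\mathbb Q(\zeta_m)$. Choose a prime $p>\max(m,s,d+1,5)$, and put

$$m'=2m(p+1)\cdots(p+s),\qquad \mathbb F=\mathbb Q(\zeta_{m'}).$$

Since $p$ does not divide $m'$, we have $\mathbb F\cap\mathbb Q(\zeta_p)=\mathbb Q$ [14, Ch. 2].

Let $\nu_l=2\cos(\pi l/p)$ for $1\le l<p$. Each $\nu_l$ has the form $\pm(\zeta_p^j+\zeta_p^{-j})$, with $p\nmid j$. In the basis $\zeta_p,\dots,\zeta_p^{p-1}$ of $\mathbb Q(\zeta_p)$, a nonzero rational number has $p-1\ge6$ nonzero coordinates. The nonzero numbers $\nu_l$ and $\nu_l-\nu_{l'}$, $l\ne l'$, have at most four. They are therefore irrational, and so

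$$\nu_l\notin\mathbb F,\qquad \nu_l-\nu_{l'}\notin\mathbb F\quad(l\ne l'). \tag{17}$$

Now take $k=p-1$. If the initial and final contents both equal $p-1$, every input spike must have found $B$ empty. Hence

$$G_{p-1}(\Delta)=\frac{e^{-1}}{(p-1)!}\prod_{j=1}^s\phi_p(\Delta_j)+W(\Delta), \tag{18}$$

where $W$ collects the larger initial contents. For those contents, the generator before the first spike is one of $Q_{p+1},\dots,Q_{p+s}$. Every exponent occurring in $W$ thus has its first coordinate in $\mathbb F$.

Consider an exponent

$$\mu=(2-\nu_{l_1},\dots,2-\nu_{l_s}),\qquad 1\le l_j<p. \tag{19}$$

By (6), it occurs in the product in (18) with a positive coefficient. By (17), the coset $\mu+\mathbb F^s$ contains no other exponent of that product and no exponent of $W$. Multiplication by $c_\alpha$ preserves these cosets, and distinct exponentials are linearly independent. Extracting this coset from (16) gives

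$$\sum_{|\alpha|\le d}c_\alpha(\Delta)(-\mu)^\alpha=0.$$

For each $\Delta$, a polynomial of degree at most $d$ therefore vanishes on the grid (19), which has $p-1>d$ points along each axis. All its coefficients are zero. This contradicts the choice of the $c_\alpha$. ∎

**Theorem 2:** There is one recurrent GNN architecture with 15 neurons and 19 connections that has the following property, for every $s$ and almost every choice of reference times $0<\tau_1<\dots<\tau_s$. Let $\mathcal F\subset C([0,1]^s)$ be compact in the uniform norm, and let $\varepsilon>0$. One can fix $h>0$, all weights, all firing rates, and all initial potentials except that of $Z$, so that for every $f\in\mathcal F$ some initial potential of $Z$ gives

$$\sup_{x\in[0,1]^s}|y(x)-f(x)|<\varepsilon$$

under the time code (5), where $y$ is defined by (2) and (4).

*Proof:* Put $\tau_0=0$ and $\Delta^0_j=\tau_j-\tau_{j-1}$. For almost every $\tau$, Lemma 5 holds at $\Delta^0$. Set $z_1=x_1$ and $z_j=x_j-x_{j-1}$ for $j\ge2$. The gaps between the input spikes are then $\Delta^0+hz$, and $x\mapsto z$ is an invertible linear map. By compactness and Weierstrass' theorem, after halving $\varepsilon$ we may assume that $\mathcal F$ is a finite set of polynomials in $z$ of degree at most $d$.

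By Lemma 5, for each $|\alpha|\le d$ there is a finite linear combination $G^{(\alpha)}$ of the $G_k$ whose Taylor polynomial of degree $d$ at $\Delta^0$ is $(\Delta-\Delta^0)^\alpha$. Thus, uniformly in $x$,

$$h^{-|\alpha|}G^{(\alpha)}(\Delta^0+hz)=z^\alpha+O(h).$$

Fix a sufficiently small $h$. For each $f\in\mathcal F$ we then have a finitely supported function $F$ on the nonnegative integers such that

$$\sup_x\Big|\sum_kF(k)\,G_k(\Delta^0+hz)-f(x)\Big|<\varepsilon/4. \tag{20}$$

Use an encoder with $\sigma=1$, $r(I_1)=R$ and $w^+(I_1,A_1)=R/K$. Neuron $I_1$ delivers a binomial number of units, with parameters $K$ and $1/K$. Generate the firings of $A_1$ and $B_1$ by independent Poisson clocks. As $R\to\infty$, with probability tending to one the delivery ends before $\tau_1$ and before either clock rings. On that event, the final content is the same as if all the units had been in $A_1$ at time zero.

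As $K\to\infty$, the binomial law tends in total variation to the Poisson law of mean one. Choose $K$ large, with $\{0,\dots,K\}$ containing the supports of all the functions $F$, and then choose $R$ large. From (20) we obtain

$$\sup_x|\mathbb E_xF(\kappa)-f(x)|<\varepsilon/2.$$

Lemma 4, with $\sigma=1$ and tolerance $\varepsilon/2$, completes the proof. ∎

### B. Lower Bounds

The next result shows that leaving the product form is necessary, that the potentials in Theorem 1 cannot be bounded, and that its size has the right order. The arguments are standard; compare [7, Th. 5] and the first-layer bound in [9].

**Theorem 3:** Consider GNNs with $n$ neurons and output (4). Suppose that $x$ enters only through exogenous rates $\Lambda(i),\lambda(i)$ that are constant in time and affine in $x$.

(a) For each $n$ there is a continuous $f$, with $|f|\le1$, that has uniform distance at least one from the output of every such network that is in the product-form regime for all $x$.

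(b) For each $n$ and $K$, the same conclusion holds for the networks with no exogenous excitation and total initial potential at most $K$.

(c) If $n<s/2$, every such network has uniform error at least $1/4$ on $f(x)=\max_j|x_j-\frac12|$, whatever its initial potentials.

*Proof:* Restrict the input to $x=(t,0,\dots,0)$, $0\le t\le1$. Note that $y>0$ exactly when $q_+>q_-$.

In case (a), $q$ is determined by the polynomial equations (3). In case (b), there are finitely many possible initial states, and the process is a chain on a fixed finite state space. Its generator $Q$ is polynomial in $t$ and the network parameters, and its limiting transition matrix is $\lim_{v\downarrow0}v(v\,\mathrm{Id}-Q)^{-1}$.

In either case, the Tarski–Seidenberg theorem shows that the sets $\{t:y>0\}$ are fibers of one semialgebraic set. Such fibers have a uniformly bounded number of connected components [15], say at most $B$. An error smaller than one on $f(x)=\cos(2\pi Bx_1)$ would force at least $B+1$ components. This proves (a) and (b).

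For (c), the linear parts of the $2n<s$ exogenous rates have a common null vector $v$, which we scale so that $\max_j|v_j|=\frac12$. Let $x^0$ be the center of the cube. The network has the same law at $x^0$ and at $x^0+v$, while the values of $f$ there differ by $\frac12$. ∎

## IV. CONCLUSIONS

The number of neurons that a spiked random network needs for approximation depends on how the network is used. In the product-form regime, no finite number suffices for all continuous functions. With recurrent connections and prescribed initial potentials, the minimum for affine rate inputs lies between $s/2$ and $3s+12$, independently of the function and the accuracy. With the time code (5), at generic reference times and a sufficiently small scale, 15 neurons suffice in every dimension. The spiking process of a finite GNN can therefore represent far more than its rate equations.

The constructions store the function in very small oscillating components of the output probabilities, which (4) magnifies. We have not bounded the potentials, the precision, or the number of observations that this requires. We also leave three questions open: whether a fixed size can suffice when the output odds are uniformly bounded, whether recurrence is necessary, and whether the scale $h$ in Theorem 2 can be made independent of the target family and the accuracy.

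## REFERENCES

[1] E. Gelenbe, "Random neural networks with negative and positive signals and product form solution," *Neural Computation*, vol. 1, pp. 502–510, 1989.

[2] E. Gelenbe, "Stability of the random neural network model," *Neural Computation*, vol. 2, pp. 239–247, 1990.

[3] E. Gelenbe, Z.-H. Mao, and Y.-D. Li, "Function approximation with spiked random networks," *IEEE Trans. Neural Networks*, vol. 10, no. 1, pp. 3–9, 1999.

[4] E. Gelenbe, Z.-H. Mao, and Y.-D. Li, "Approximation by random networks with bounded number of layers," in *Proc. IEEE Workshop on Neural Networks for Signal Processing*, 1999, pp. 166–175.

[5] Y. Yin, "Deep learning with the random neural network and its applications," arXiv:1810.08653, 2018.

[6] V. Maiorov and A. Pinkus, "Lower bounds for approximation by MLP neural networks," *Neurocomputing*, vol. 25, pp. 81–91, 1999.

[7] D. Yarotsky, "Elementary superexpressive activations," in *Proc. Int. Conf. Machine Learning*, 2021; arXiv:2102.10911.

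[8] S. Zhang, Z. Shen, and H. Yang, "Deep network approximation: Achieving arbitrary accuracy with fixed number of neurons," *J. Machine Learning Research*, vol. 23, 2022.

[9] Z. Cheng, L.-L. Wang, and Z. Wang, "Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity," arXiv:2609.35628, 2026.

[10] W. Maass, "Lower bounds for the computational power of networks of spiking neurons," *Neural Computation*, vol. 8, pp. 1–40, 1996.

[11] D. V. Widder, *The Laplace Transform*. Princeton Univ. Press, 1941.

[12] C. Godsil, S. Kirkland, S. Severini, and J. Smith, "Number-theoretic nature of communication in quantum spin systems," *Phys. Rev. Lett.*, vol. 109, 050502, 2012.

[13] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 5th ed. Oxford Univ. Press, 1979.

[14] L. C. Washington, *Introduction to Cyclotomic Fields*, 2nd ed. Springer, 1997.

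[15] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998, Chs. 2–3.
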